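# How Many Moments Does Weight Estimation Need under Generalized Label Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance-weighted domain adaptation estimates class weights from a source confusion matrix and the average prediction on the target. For $k$ classes, these $k$ moments determine the weights when generalized label shift (GLS) holds and the matrix is invertible. A learned representation, however, satisfies GLS only approximately. We determine how much any method of moments then loses. Suppose the class-conditional feature distributions move by at most $\delta$ in total variation, and the source classes have separation $\kappa$, so that the best possible error has order $\delta/\kappa$. Allow $\exp(k^\beta)$ moments, chosen optimally from the source and processed in any way. For large $k$, the worst-case error has order $\min\{1,\delta/\kappa^L\}$ whenever $\frac1{2L+2}<\beta<\frac1{2L}$. In particular, $\exp(k^{1/4+o(1)})$ moments are necessary and sufficient for the optimal rate. Polynomially many moments give no nontrivial guarantee independent of $k$.

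## 1 Introduction

Aligning the feature distributions of two domains is harmful when their label distributions differ. Tachet des Combes, Zhao, Wang and Gordon [1] address this by reweighting the source classes before alignment. Their analysis rests on *generalized label shift*: given the label, the representation has the same law in both domains. Under this assumption they recover the weights by a method of moments adapted from Lipton et al. [2].

Their recovery result [1, Lemma 3.2] requires exact GLS, whereas their guarantee for imperfect representations [1, Theorem 3.4] gives GLS only up to an error in total variation. One would like to close this gap with a stable version of the recovery result. If the confusion matrix is too coarse for that, one could try a better classifier, more outputs, a kernel embedding, or a different optimization problem.

This paper finds the limit of all these improvements. First, we construct problems whose weights can be estimated robustly, but not from any subexponentially small family of moments, meaning one of size $\exp(k^{o(1)})$. The lower bound holds for exact moments and arbitrary nonlinear estimators. Second, we construct for every source domain a family of moments that matches the lower bound. Together, the two results give the exact exponent of $\kappa$ in the error. It increases by one each time the number of moments falls below $\exp(k^{1/4})$, $\exp(k^{1/6})$, $\exp(k^{1/8})$, and so on.

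## 2 Preliminaries

**Notation.** The label $Y$ lies in $[k]$, with $k\ge2$. The representation $Z=g(X)$ is fixed and lies in a finite set $\mathcal Z$, whose size is unrestricted and enters none of our bounds. The source and target domains are $\mathcal D_S$ and $\mathcal D_T$. We write
$$P_y=\mathcal D_S(Z\mid Y=y),\qquad Q_y=\mathcal D_T(Z\mid Y=y),\qquad \pi_y=\mathcal D_T(Y=y),\qquad Q=\sum_y\pi_yQ_y,$$
and let $P$ be the matrix with columns $P_y$. The importance weights are $w_y=\pi_y/\mathcal D_S(Y=y)$, so the reweighted source feature distribution is $P\pi$. Absolute values and positive parts of vectors are taken entrywise.

**Approximate GLS.** A target satisfies *$\delta$-GLS* if $\max_y d_{\rm TV}(P_y,Q_y)\le\delta$. This is the quantity bounded in [1, Theorem 3.4].

**Estimation error.** We measure error by $\|\hat\pi-\pi\|_1=\sum_y\mathcal D_S(Y=y)\,|\hat w_y-w_y|$, which is at most $2$. This is the relevant loss for adaptation. If a representation aligns the target with the $\hat w$-reweighted source, then by the triangle inequality any classifier's errors on these two domains sum to at least $\frac12\|\hat\pi-\pi\|_1$.

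**Methods of moments.** A *moment space* is a linear space $V$ of real functions on $\mathcal Z$ that contains the constants. It may depend on the source in any way. A *$V$-estimator* is any function of the source distribution, $\delta$, and the exact target moments $(\mathbb E_Q u)_{u\in V}$. The number of moments is $\dim V$. We write $R_V(P,\delta)$ for the minimax error of $V$-estimators over all targets that satisfy $\delta$-GLS.

The quadratic program of [1] is a $V$-estimator, with $V$ spanned by the $k$ outputs of the classifier. Conversely, every moment space of dimension $m$ is spanned by the outputs of a soft classifier with $m$ outputs.

## 3 Main Results

We first express the minimax error through an integral probability metric. We then bound it from below for every moment space, and from above for a particular one. All proofs are in Appendix A.

### 3.1 Separation

For a linear space $V$ of functions and a signed measure $\sigma$, let
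$$\|\sigma\|_V=\max\{\langle u,\sigma\rangle: u\in V,\ \|u\|_\infty\le1\}.$$

**Definition 3.1 (Separation).** The separation of $P$ seen through $V$ is
$$\kappa_V(P)=\min\Big\{\frac{\|Px\|_V}{\|x\|_1}: x\ne0,\ \sum_yx_y=0\Big\}.$$
When $V$ consists of all functions, $\|\cdot\|_V=\|\cdot\|_1$ and we write $\kappa(P)$.

**Lemma 3.1.** *For every moment space $V$ and $\delta\in(0,1]$,*
$$\min\{1,\delta/\kappa_V(P)\}\ \le\ R_V(P,\delta)\ \le\ 4\delta/\kappa_V(P).$$
*The upper bound holds for any probability vector $\hat\pi$ that minimizes $\|P\hat\pi-Q\|_V$.*

**Remark.** This is the modulus-of-continuity argument of Donoho and Liu [7]. It shows that $\delta/\kappa(P)$ is the optimal rate when the estimator may use all of $Q$. Few samples are needed to reach that rate. The discriminators $\operatorname{sgn}(Px)$, $x\in\mathbb R^k$, have VC dimension $O(k)$. With $P$ known and $n$ unlabeled target points, the minimum-distance estimator over this class [8] therefore has expected error $O\big((\delta+\sqrt{k/n})/\kappa(P)\big)$.

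### 3.2 A Lower Bound for Every Choice of Moments

**Theorem 3.1.** *Let $0<\kappa\le1/8$, and let $L\ge1$ and $m\ge2$ be integers. Suppose that*
$$k\ \ge\ 2(L+1)\Big(32L\,(8\kappa)^{-L}\lceil\log_2m\rceil^2\Big)^{L+1}.$$
*Then there is a $k$-class source with $\kappa(P)\ge\kappa$ such that every moment space of dimension at most $m$ satisfies*
$$\kappa_V(P)\le2\kappa\,(8\kappa)^L.$$

The construction is explicit. Its classes form $L+1$ layers, and a change of label frequencies in one layer can be masked by a larger change in the next. A second family of features, consisting of random signed lists of classes, always exposes the masking. To use those features, however, one must test whether a list meets the set of changed classes. Bounded functions from a small linear space cannot perform this test for most sets.

**Corollary 3.1.** *Let $k$ be sufficiently large and $L=\lfloor\frac12\sqrt{\log_2k}\rfloor$. There is a $k$-class source on which the minimum-distance estimator has error at most $64\delta$ for every $\delta$. On the same source, every estimator that uses at most $2^{2^L}$ moments has worst-case error at least $1$ already at $\delta=2^{-L-3}$.*

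**Remark.** The number $2^{2^L}$ grows faster than every quasi-polynomial in $k$. All such estimators thus suffer constant error under a violation of GLS that tends to zero.

### 3.3 A Matching Family of Moments

**Theorem 3.2.** *For every $\kappa\in(0,1]$ and integer $L\ge1$ there is a constant $C_{\kappa,L}$ with the following property. Every $k$-class source with $\kappa(P)\ge\kappa$ has a moment space $V$ such that*
$$\log\dim V\le C_{\kappa,L}\,k^{1/(2L+2)}\log^4k\qquad\text{and}\qquad\kappa_V(P)\ge\tfrac12(\kappa/96)^L.$$

The moments are polynomials in the posterior class probabilities and their dyadic pieces. The posterior is taken under a specially chosen reference prior. This prior ensures that a concentrated change in label frequencies always causes a concentrated change in the features.

### 3.4 The Exact Trade-off

Let $\mathcal R(k,m,\kappa,\delta)=\sup_P\inf_VR_V(P,\delta)$. The supremum is over $k$-class sources with $\kappa(P)\ge\kappa$, and the infimum is over moment spaces of dimension at most $m$.

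**Theorem 3.3.** *Fix $0<\kappa\le1/8$ and $\beta>0$ such that $1/(2\beta)$ is not an integer. Let $L=\max\{1,\lfloor1/(2\beta)\rfloor\}$. For all sufficiently large $k$ and all $\delta\in(0,1]$,*
$$\min\Big\{1,\frac{4\delta}{(8\kappa)^L}\Big\}\ \le\ \mathcal R\big(k,\lfloor e^{k^\beta}\rfloor,\kappa,\delta\big)\ \le\ 8\delta\Big(\frac{96}{\kappa}\Big)^L.$$

**Table 1.** Worst-case error with $\exp(k^\beta)$ moments, for small $\delta$ and up to factors depending only on $L$.

| Range of $\beta$ | $\beta>\frac14$ | $\frac16<\beta<\frac14$ | $\frac18<\beta<\frac16$ | $\frac1{2L+2}<\beta<\frac1{2L}$ |
|---|---|---|---|---|
| Error | $\delta/\kappa$ | $\delta/\kappa^2$ | $\delta/\kappa^3$ | $\delta/\kappa^L$ |

**Remark.** Between two thresholds, additional moments improve the worst case by at most a constant factor. For fixed $\kappa$ and $L$, Theorems 3.1 and 3.2 locate each threshold for $\log m$ within a factor $O(\log^4k)$.

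## 4 Practical Implications

**Estimators covered.** The lower bound applies to the quadratic program of [1] with any fixed hard or soft classifier. It also applies to black box shift estimation [2] and its regularized version [3].

It covers distribution feature matching [4] with any Hilbert-valued feature map $\Phi$, including kernel mean matching. Even when $\Phi$ is infinite-dimensional, that estimator depends on the target only through the $k$ numbers $\langle\mathbb E_{P_y}\Phi,\mathbb E_Q\Phi\rangle$.

The bound does not apply to procedures that select test functions after looking at the target. A trained discriminator is such a procedure, which suggests using it to estimate the weights as well as to align the features.

**Moderate weights.** The amplification does not require extreme label shift. When $\delta\le\kappa_V(P)\min_y\mathcal D_S(Y=y)$, the lower bound in Lemma 3.1 holds with all weights in $[1/2,3/2]$.

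**When a confusion matrix suffices.** Suppose a classifier $h$ has error at most $b<1/2$ on every source class. The test function $\sum_y\operatorname{sgn}(x_y)h_y$ shows that its outputs give $\kappa_V(P)\ge1-2b$. Our examples therefore contain classes that cannot all be predicted reliably, although their frequencies can be estimated. They also need many classes, so we make no claim about performance on existing benchmarks.

## 5 Related Work

Finite-sample guarantees for confusion-matrix and likelihood estimators under exact label shift appear in [2, 3, 5]. The closest statistical work is that of Dussap et al. [4]. They bound the error of a given feature map under departures from label shift, and observe that richer maps can ignore certain perturbations. Lecestre [6] proves robustness guarantees for likelihood-based estimation. Our results optimize over all finite families of moments and all ways of processing them.

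Geometrically, we ask how large a subspace of $L_\infty$ must be to norm an isomorphic copy of $\ell_1^k$ in $L_1$. A norming subspace of dimension exactly $k$ corresponds to a bounded projection. Dor [9] proved that such projections exist for small distortion, and Bourgain [10] that they need not exist for bounded distortion. The qualitative failure of $k$ moments is thus implicit in Bourgain's example. Exponential lower bounds of a related kind are known for natural Euclidean subspaces of $L_1$ [11], whose distance to $\ell_1^k$ grows with $k$. We know of no earlier superpolynomial lower bound for copies of $\ell_1^k$ with bounded distortion, and no earlier form of Theorem 3.3.

Several of our tools are adapted from other areas. Lemma A.2 follows Razborov's trace-norm argument for set disjointness [13], with Markov's inequality used as by Nisan and Szegedy [14]. Lemma A.3 is a change of density in the tradition of Nikishin and Maurey [12], and uses random signs as Dor does. Lemma A.4 is a polynomial form of amplitude estimation [15]. Its use for intersecting sets and for sums split by magnitude follows ideas in [16, 17].

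## 6 Conclusion and Future Work

Under exact GLS, $k$ well-chosen moments determine the importance weights. Under approximate GLS, optimal stability takes $\exp(k^{1/4+o(1)})$ moments in the worst case. Smaller stretched-exponential budgets cost integer powers of the separation, which we have determined.

**Extensions.** We do not claim sharp bounds when $\log m=k^{o(1)}$, or when $\kappa$ decreases with $k$. It would also be useful to know how the trade-off changes when moments are chosen in several rounds, each depending on earlier target measurements, as happens across training epochs.

## A Omitted Proofs

We use two classical inequalities.

- *Khintchine's inequality* [18]. For independent uniform signs $s_i$, we have $\mathbb E|\sum_is_ia_i|\ge\|a\|_2/\sqrt2$.
- *Markov's polynomial inequality.* If a polynomial of degree at most $d$ is bounded in absolute value by $M$ on an interval of length $l$, then its derivative is bounded there by $2d^2M/l$.

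### A.1 Proof of Lemma 3.1

Write $\kappa_V=\kappa_V(P)$. The objective $\|P\hat\pi-Q\|_V$ depends on $Q$ only through its moments. Under $\delta$-GLS, $\|P\pi-Q\|_V\le\|P\pi-Q\|_1\le2\delta$. A minimizer therefore satisfies $\kappa_V\|\hat\pi-\pi\|_1\le\|P\hat\pi-P\pi\|_V\le4\delta$.

For the lower bound, take a minimizer $x$ in Definition 3.1 with $\|x\|_1=2$. By Hahn–Banach, there is a signed measure $\sigma$ with $\|\sigma\|_1=2\kappa_V$ that agrees with $Px$ on $V$. Since $V$ contains the constants, $\sigma$ has total mass zero. Hence $\sigma=\kappa_V(\nu'-\nu)$ for some probability vectors $\nu,\nu'$.

Put $s=\min\{1,\delta/\kappa_V\}$ and $\alpha=s\kappa_V/(1+s\kappa_V)\le\delta$. Define two targets by
$$\pi=\tfrac12(|x|+sx),\quad Q_y=(1-\alpha)P_y+\alpha\nu,\qquad\pi'=\tfrac12(|x|-sx),\quad Q'_y=(1-\alpha)P_y+\alpha\nu'.$$
Both satisfy $\delta$-GLS, and $Q-Q'=(1-\alpha)s(Px-\sigma)$ vanishes on $V$. Since $\|\pi-\pi'\|_1=2s$, every $V$-estimator has error at least $s$ on one of them.

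If $s\le\min_y\mathcal D_S(Y=y)$, we may replace $|x|/2$ by the source label distribution. As $|x_y|\le1$, all weights then lie in $[1/2,3/2]$. ∎

### A.2 Proof of Theorem 3.1

Let $D=1/(8\kappa)\ge1$ and $d=\lceil\log_2m\rceil$. Choose a power of two $q$ with
$$16LD^Ld^2\le q\le32LD^Ld^2.$$
Let $J=[q]^L$ and $n=|J|$. We work with arrays $a\in\mathbb R^{[q]\times J}$, whose rows are indexed by $i\in[q]$.

Let $H$ be a $q\times q$ Hadamard matrix with entries $\pm1$. For $\ell\in[L]$, let $U_\ell$ apply $H/q$ along the $\ell$-th coordinate of $J$.

Let $\Omega=(J\times\{\pm1\})^q$. To each $\omega=((j_i,s_i))_{i\in[q]}$ we associate the array $a^\omega=\sum_is_ie_{(i,j_i)}$, and we write $-\omega$ for $\omega$ with all signs reversed. Define
$$(Wa)(\omega)=\frac n{|\Omega|}\langle a^\omega,a\rangle,\qquad\text{so that}\qquad\|Wa\|_1=n\,\mathbb E_\omega\Big|\sum_is_ia_{ij_i}\Big|.$$
Expectations over $\Omega$ are uniform. Every column of $U_\ell$ and of $W$ has $\ell_1$ norm one.

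**Lemma A.1.** *For every array $a$ and every $\ell$, $\|U_\ell a\|_1\le2\|Wa\|_1$.*

*Proof.* A *line* is a set of $q$ entries obtained by varying only the $\ell$-th coordinate of $J$. Since $\|Hv/q\|_1\le\|v\|_2$, we have $\|U_\ell a\|_1\le\sum_\lambda\|a_\lambda\|_2$, where the sum is over lines.

For an entry on line $\lambda$, put $b_{ij}=|a_{ij}|/\|a_\lambda\|_2\in[0,1]$, with $0/0=0$. Each row contains $n/q$ lines, so $\mathbb E\,b_{ij_i}^2\le1/q$. By Cauchy–Schwarz,
$$\Big(\sum_ia_{ij_i}^2\Big)^{1/2}\ge\sum_i\frac{|a_{ij_i}|\,b_{ij_i}}{\big(1+\sum_{i'\ne i}b_{i'j_{i'}}^2\big)^{1/2}}.$$
In each term, the numerator and denominator are independent, and the squared denominator has mean at most $2$. By Jensen's inequality, the right side has expectation at least
$$\frac1{\sqrt2\,n}\sum_{i,j}|a_{ij}|b_{ij}=\frac1{\sqrt2\,n}\sum_\lambda\|a_\lambda\|_2.$$
Khintchine's inequality now gives $\|Wa\|_1\ge\frac12\sum_\lambda\|a_\lambda\|_2$. ∎

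In particular $\|Wa^\xi\|_1\ge q/2$ for every $\xi\in\Omega$. The next lemma shows that a small space sees little of this norm.

**Lemma A.2.** *If $V'\subseteq\mathbb R^\Omega$ has dimension at most $m$, then $\mathbb E_\xi\|Wa^\xi\|_{V'}\le8d^2$.*

*Proof.* For each $\xi$, choose $u_\xi\in V'$ with $\|u_\xi\|_\infty\le1$ that attains $\|Wa^\xi\|_{V'}$. The matrix
$$F(\xi,\omega)=\tfrac12\big(u_\xi(\omega)-u_\xi(-\omega)\big)$$
has entries in $[-1,1]$. Its rows lie in a linear image of $V'$, so its rank is at most $m$.

Put $\Lambda_i(\xi,\omega)=2n\,\mathbf 1[\omega_i=\xi_i]-1$. Then $n\langle a^\omega,a^\xi\rangle=\frac12\sum_i\big(\Lambda_i(\xi,\omega)-\Lambda_i(\xi,-\omega)\big)$. Consequently $\mathbb E_\xi\|Wa^\xi\|_{V'}$ equals the coefficient $c_1$ of
$$\psi(r)=\mathbb E_{\xi,\omega}\Big[F(\xi,\omega)\prod_i(1+r\Lambda_i)\Big]=\sum_jc_jr^j.$$
For $r\in[0,1]$, the product is nonnegative and has mean one. Thus $|\psi(r)|\le1$ on this interval.

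Let $\Pi$ be the orthogonal projection onto the constant functions on $J\times\{\pm1\}$. As matrices,
$$|\Omega|^{-1}\prod_i(1+r\Lambda_i)=\big(\Pi+r(I-\Pi)\big)^{\otimes q}=\sum_jr^j\Pi_j,$$
where the $\Pi_j$ are orthogonal projections with mutually orthogonal ranges. Hence $c_j=\operatorname{tr}(\Pi_jF)/|\Omega|$. Every sum $\sum_j\pm\Pi_j$ has operator norm one, so
$$\sum_j|c_j|\le\frac{\|F\|_{\rm trace}}{|\Omega|}\le\frac{\sqrt m\,\|F\|_{\rm Frobenius}}{|\Omega|}\le\sqrt m.$$

On $[0,1/2]$, the terms of $\psi$ of degree above $d$ therefore contribute at most $\sqrt m\,2^{-d}\le1$. The truncation of $\psi$ to degree $d$ is bounded there by $2$. Markov's polynomial inequality gives $|c_1|\le8d^2$. ∎

**The layered operator.** For a tuple of arrays $x=(x_0,\dots,x_L)$, define
$$Tx=\Big(x_0,\ \ (x_\ell-DU_\ell x_{\ell-1})_{\ell=1}^L,\ \ (2DWx_{\ell-1})_{\ell=1}^L\Big).$$
Lemma A.1 gives $\|x_\ell\|_1\le\|x_\ell-DU_\ell x_{\ell-1}\|_1+2D\|Wx_{\ell-1}\|_1$. Also, each column of $T$ has norm at most $1+3D\le4D$. Therefore
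$$\|x\|_1\le\|Tx\|_1\le4D\|x\|_1.\tag{1}$$

We claim that for every space $V'$ of functions on the output coordinates of $T$ with $\dim V'\le m$, there is an $x$ such that
$$\|x\|_1\ge qD^L\qquad\text{and}\qquad\|Tx\|_{V'}\le2q.\tag{2}$$

Take $\xi$ uniform in $\Omega$, and set $x_0=a^\xi$ and $x_\ell=DU_\ell x_{\ell-1}$. The middle blocks of $Tx$ vanish. The product $U_\ell\cdots U_1$ acts on each row by $K=(H/q)^{\otimes\ell}\otimes I$. The entrywise absolute value of $K$ is doubly stochastic, so $\|x_\ell\|_1=qD^\ell$.

Given $\xi$, form $\xi'$ as follows. Independently for each $i$, move $j_i$ to $j_i'$ with probability $|K_{j_i'j_i}|$, and multiply $s_i$ by the sign of that entry. Then $\xi'$ is uniform in $\Omega$, and $x_\ell=D^\ell\,\mathbb E[a^{\xi'}\mid\xi]$.

By convexity and Lemma A.2, $\mathbb E\|Wx_\ell\|_{V''}\le8d^2D^\ell$ for every $V''$ of dimension at most $m$. Apply this to the restrictions of $V'$ to the last $L$ blocks. We obtain
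$$\mathbb E\|Tx\|_{V'}\le q+16d^2\sum_{\ell=1}^LD^\ell\le2q,$$
which proves (2).

**From the operator to a source domain.** For each column $y$ of $T$, create two classes $(y,+)$ and $(y,-)$ and one feature value $\star_y$. For each row $z$ of $T$, create two feature values $(z,+)$ and $(z,-)$. Set
$$P_{(y,s)}(z,s')=\kappa\,(ss'T_{zy})_+,\qquad P_{(y,s)}(\star_y)=1-\kappa\|Te_y\|_1.$$
These are probability distributions. By (1), the mass at $\star_y$ is at least $1/2$.

For any vector $v$ indexed by the classes, put $v^\pm_y=v_{(y,+)}\pm v_{(y,-)}$. Then $(Pv)(z,+)-(Pv)(z,-)=\kappa(Tv^-)_z$. Hence
$$\|Pv\|_1\ge\kappa\|Tv^-\|_1+\tfrac12\|v^+\|_1\ge\kappa\big(\|v^-\|_1+\|v^+\|_1\big)\ge\kappa\|v\|_1.$$
We have used $2(L+1)q^{L+1}\le k$ classes. Give each remaining class a feature value of its own. The inequality persists, so $\kappa(P)\ge\kappa$.

Finally, let $V$ be a moment space with $\dim V\le m$. Let $V'$ consist of the functions $\tilde u(z)=\frac12(u(z,+)-u(z,-))$ for $u\in V$. Take $x$ from (2), and set $v_{(y,s)}=sx_y/2$, with $v=0$ on the remaining classes. Then $v$ sums to zero, $\|v\|_1=\|x\|_1$, and $\langle u,Pv\rangle=\kappa\langle\tilde u,Tx\rangle$. It follows that
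$$\kappa_V(P)\le\frac{2\kappa q}{qD^L}=2\kappa(8\kappa)^L.\qquad∎$$

### A.3 Proof of Theorem 3.2

We first remove the restriction to vectors that sum to zero. For any $x$, the sum $s=\sum_yx_y$ satisfies $|s|\le\|Px\|_1$. Thus $\kappa\|x-se_1\|_1\le2\|Px\|_1$, and
$$\|Px\|_1\ge\tfrac\kappa3\|x\|_1\qquad\text{for all }x\in\mathbb R^k.\tag{3}$$
Put $\gamma=\kappa/24$ and $\eta=\gamma^2/2$.

**Lemma A.3 (Reference prior).** *There is $\rho\in\mathbb R^k$ with $\rho_y\ge1/k$ for all $y$ and $\|\rho\|_1\le2$ that has the following property. If $t>0$ and $|x_y|\ge t\rho_y$ whenever $x_y\ne0$, then*
$$\big\|(|Px|-\eta tP\rho)_+\big\|_1\ge\gamma\|x\|_1.$$

*Proof.* By scaling, it suffices to treat $t=1$. Suppose no such $\rho$ exists, and start from $\rho^0=(1/k,\dots,1/k)$. For $j=1,\dots,k$, choose a vector $x^j$ that violates the property for $\rho^{j-1}$, and set
$$a_j=\frac1{k\|x^j\|_1},\qquad\rho^j=\rho^{j-1}+a_j|x^j|.$$
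The process can continue because $\|\rho^j\|_1=1+j/k\le2$. Moreover $a_j\le1$, since $x^j$ has an entry of size at least $1/k$.

Let $\chi_j\in\{0,\pm1\}$ be independent and symmetric, with $\Pr(\chi_j\ne0)=a_j/(1+a_j)\in[a_j/2,a_j]$. Put $X=\sum_j\chi_jx^j$.

Fix $y$. Conditionally on which $\chi_j$ are nonzero, the mean of $|X_y|$ is at least the size of the last nonzero term in its sum. If $x^i_y\ne0$, then $\rho^i_y\ge(1+a_i)\rho^{i-1}_y$. Thus $\Pr(\chi_ix^i_y=0)\ge\rho^{i-1}_y/\rho^i_y$ for every $i$. It follows that
$$\mathbb E|X_y|\ge\frac12\sum_j(\rho^j_y-\rho^{j-1}_y)\frac{\rho^j_y}{\rho^k_y}\ge\frac{(\rho^k_y)^2-(\rho^0_y)^2}{4\rho^k_y}\ge\frac{\rho^k_y-\rho^0_y}4.$$
Summing over $y$ gives $\mathbb E\|X\|_1\ge1/4$. By (3), $\mathbb E\|PX\|_1\ge2\gamma$.

On the other hand, write $Px^j=b^j+c^j$, where $c^j$ is $Px^j$ clipped entrywise at $\pm\eta P\rho^{j-1}$. By the choice of $x^j$, we have $\|b^j\|_1<\gamma\|x^j\|_1$. Hence $\mathbb E\|\sum_j\chi_jb^j\|_1<\gamma$. Also $(c^j)^2\le\eta\,(P\rho^k)(P|x^j|)$ entrywise. Two applications of Cauchy–Schwarz give
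$$\mathbb E\Big\|\sum_j\chi_jc^j\Big\|_1\le\sum_z\Big(\eta\,(P\rho^k)_z\,\big(P(\rho^k-\rho^0)\big)_z\Big)^{1/2}\le\sqrt{2\eta}=\gamma.$$
So $\mathbb E\|PX\|_1<2\gamma$, a contradiction. ∎

Say that a randomized estimate $\hat a$ of $a\in[0,1]$ has *degree* $\Delta$ if its law is $\sum_{j\le\Delta}a^j\lambda_j$ for fixed finite signed measures $\lambda_j$. The expectation of any bounded function of several independent such estimates is a polynomial in the estimated quantities. Its total degree is at most the sum of the degrees.

**Lemma A.4.** *For $\varepsilon,\tau,\zeta\in(0,1/2]$, there is an estimate of degree $O\big(\log(1/\zeta)/\sqrt{\varepsilon\tau}\big)$ such that $\Pr(|\hat a-a|>\varepsilon a+\tau)\le\zeta$ for all $a\in[0,1]$.*

*Proof.* Let $d=\lceil\sqrt{32/(\varepsilon\tau)}\rceil$. Let $\Xi$ be a random angle with the Fejér–Korovkin density
$$K_d(\varphi)\propto\Big|\sum_{j=0}^d\sin\Big(\frac{(j+1)\pi}{d+2}\Big)e^{ij\varphi}\Big|^2.$$
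The coefficients form the top eigenvector of the adjacency matrix of a path, which gives $\mathbb E\cos\Xi=\cos(\pi/(d+2))$. Hence $\mathbb E\sin^2(\Xi/2)\le4/d^2$.

Write $a=\sin^2(\vartheta/2)$ and put $\hat a=\sin^2((\vartheta+\Xi)/2)$. The law of $\hat a$ is the image of the density $\frac12[K_d(\varphi-\vartheta)+K_d(\varphi+\vartheta)]$ under $\varphi\mapsto\sin^2(\varphi/2)$. This density is a polynomial of degree at most $d$ in $\cos\vartheta=1-2a$.

Since $|\sin|$ is subadditive, $|\sqrt{\hat a}-\sqrt a|\le|\sin(\Xi/2)|$. The right side is at most $4/d$ with probability at least $3/4$. On that event,
$$|\hat a-a|\le\frac{8\sqrt a}d+\frac{16}{d^2}\le\varepsilon a+\frac{32}{\varepsilon d^2}\le\varepsilon a+\tau.$$
Take the median of $O(\log(1/\zeta))$ independent copies. ∎

**The moment space.** Set
$$B=k^{1/(L+1)},\qquad\theta=\frac\gamma4=\frac\kappa{96},\qquad\varepsilon=\frac{\theta^L}8,\qquad G=\frac2\eta,\qquad N=\lceil1/\varepsilon\rceil.$$
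From now on, implicit constants depend only on $\kappa$ and $L$. Take $\rho$ from Lemma A.3 and let $\nu=P\rho$. Define the posterior $p_y(z)=\rho_yP_y(z)/\nu(z)$, with $p_y(z)=1/k$ where $\nu(z)=0$. Its dyadic pieces are
$$p_{y,i}=p_y\,\mathbf 1[2^{-i-1}<p_y\le2^{-i}],\qquad0\le i\le i_0:=\lceil\log_2(32kG^N/\eta)\rceil.$$

Let $V$ consist of all polynomials of degree at most $C\sqrt B\log^3k$ in the $p_y$ and $p_{y,i}$, where $C=C(\kappa,L)$ is sufficiently large. There are $O(k\log k)$ variables, so $\log\dim V=O(\sqrt B\log^4k)$, as required.

Fix $x$ with $\|x\|_1=1$. It remains to find $u\in V$ with $\|u\|_\infty\le1$ and $\langle u,Px\rangle\ge\theta^L/2$.

**Step 1: choosing a scale.** Call $f_y=|x_y|/\rho_y$ the *height* of class $y$, and $|x_y|$ its *mass*. Note that $\sum_yf_y\le k$. Let $M_j$ be the total mass at heights above $B^j/4$. Since $\|\rho\|_1\le2$, we have $M_0\ge1/2$.

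Let $j$ be the first index in $\{0,\dots,L-2\}$ with $M_{j+1}\le\theta M_j$. If there is none, let $j=L-1$. In either case $M_j\ge\theta^{L-1}/2$.

The intervals $(t/G,t]$ for $t=B^jG^{-r}/4$, $0\le r<N$, are disjoint. Fix one whose heights carry mass at most $\varepsilon$, and put $\bar t=B^{j+1}/4$. Then
$$G^{-N}/4\le t\le k,\qquad\bar t/t\le BG^N.$$
Split $x=x^{\rm low}+x^{\rm gap}+x^{\rm mid}+x^{\rm high}$ according to whether the height lies in $[0,t/G]$, $(t/G,t]$, $(t,\bar t]$ or $(\bar t,\infty)$. Let $M=\|x^{\rm mid}+x^{\rm high}\|_1\ge M_j$. There are two cases.

- If $j<L-1$, put $x'=x^{\rm mid}$. The omitted part $x^{\rm high}$ has mass at most $\theta M$.
- If $j=L-1$, put $x'=x^{\rm mid}+x^{\rm high}$. Each nonzero entry of $x^{\rm high}$ has size above $B^L/(4k)=1/(4B)$, so there are at most $4B$ of them.

In both cases, $\|x'\|_1\ge(1-\theta)M$, and Lemma A.3 applies to $x'$ and $t$.

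**Step 2: estimating the density of $Px'$.** Put
$$F=\sum_y\frac{x'_y}{\rho_y}\,p_y,\qquad\bar F=\sum_y\frac{|x'_y|}{\rho_y}\,p_y.$$
Then $Px'=F\nu$ and $\langle\bar F,\nu\rangle\le1$. For each $z$ we construct a random $\hat F$ such that, with probability at least $1-\varepsilon/(4k)$,
$$|\hat F-F(z)|\le\varepsilon\bar F(z)+\eta t/4.\tag{4}$$

The contribution of $x^{\rm mid}$ to $F$ is $\bar t\,(a^+-a^-)$, where
$$a^\pm=\sum_{y:\ \pm x^{\rm mid}_y>0}\frac{f_y}{\bar t}\,p_y(z)\in[0,1].$$
Estimate both numbers by Lemma A.4, with parameters $\varepsilon$ and $\tau=\eta/(16BG^N)$. On success, the error is at most $\varepsilon$ times the corresponding part of $\bar F$, plus $2\bar t\tau\le\eta t/8$.

If $j=L-1$, we must also estimate the contribution of $x^{\rm high}$. Terms with $p_y(z)\le2^{-i_0-1}$ total at most $k2^{-i_0}\le\eta t/8$, and we drop them. For a sign $s$ and an integer $r$, let $S_{s,r}$ be the set of classes with $sx^{\rm high}_y>0$ and $2^{r-1}<f_y\le2^r$. These heights lie in $(1/4,k]$, so only $O(\log k)$ of the sets are nonempty. The remaining contribution is
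$$\sum_{s,r,i}s\,4B\,2^{r-i}\,a_{s,r,i},\qquad\text{where}\quad a_{s,r,i}=\frac{2^{i-r}}{4B}\sum_{y\in S_{s,r}}f_y\,p_{y,i}(z).$$

Each $a=a_{s,r,i}$ is either zero or lies in $[1/(16B),1]$. Estimate it by Lemma A.4 with parameters $\varepsilon/2$ and $\tau=\varepsilon/(32B)$, and replace the estimate by zero if it is at most $\tau$. On success, $|\hat a-a|\le\varepsilon a$, whether or not $a$ is zero.

There are $O(\log^2k)$ estimates in total. Run them independently, with equal failure probabilities that sum to $\varepsilon/(4k)$. Adding their contributions gives (4). Each estimate has degree $O(\sqrt B\log k)$, and each estimated quantity is linear in the $p_y$ and $p_{y,i}$. Therefore $z\mapsto\mathbb E\,\phi(\hat F)$ belongs to $V$ for every bounded measurable $\phi$.

**Step 3: the test function.** Let $\phi(v)=\operatorname{sgn}(v)\,\mathbf 1[|v|>3\eta t/4]$ and $u(z)=\mathbb E\,\phi(\hat F)$. Then $u\in V$ and $\|u\|_\infty\le1$. When (4) holds,
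$$\phi(\hat F)F-\tfrac{\eta t}2|\phi(\hat F)|\ \ge\ \big(|\hat F|-\tfrac34\eta t\big)_+-\varepsilon\bar F\ \ge\ (|F|-\eta t)_+-2\varepsilon\bar F.$$
When (4) fails, the left side is still at least $(|F|-\eta t)_+-2\bar F-t$.

The low part satisfies $|Px^{\rm low}|\le(t/G)\nu=\frac{\eta t}2\nu$. Take expectations, sum against $\nu$, and apply Lemma A.3. This gives
$$\langle u,P(x'+x^{\rm low})\rangle\ge\gamma\|x'\|_1-2\varepsilon-\frac\varepsilon{4k}(2+2t)\ge\gamma(1-\theta)M-3\varepsilon.$$
The rest of $x$ has mass at most $\varepsilon+\theta M$. Since $\gamma=4\theta$, $\theta\le1/4$ and $M\ge\theta^{L-1}/2$, we conclude that
$$\langle u,Px\rangle\ge2\theta M-4\varepsilon\ge\theta^L/2.\qquad∎$$

### A.4 Proofs of Corollary 3.1 and Theorem 3.3

For Corollary 3.1, apply Theorem 3.1 with $\kappa=1/16$ and $m=2^{2^L}$. It requires
$$k\ge2(L+1)\big(32L\,2^{3L}\big)^{L+1}=2^{(3+o(1))L^2}.$$
This holds for large $k$, because $k\ge2^{4L^2}$. We obtain $\kappa(P)\ge1/16$ and $\kappa_V(P)\le2^{-L-3}$. Lemma 3.1 gives both claims.

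For Theorem 3.3, note that $\beta>1/(2L+2)$. For large $k$, the space in Theorem 3.2 therefore has dimension at most $e^{k^\beta}$. Lemma 3.1 gives the upper bound.

If $L\ge2$, then $2\beta L<1$. For large $k$, Theorem 3.1 thus applies with $L-1$ in place of $L$ and $m=\lfloor e^{k^\beta}\rfloor$. It gives $\kappa_V(P)\le\frac14(8\kappa)^L$ for every admissible $V$.

If $L=1$, take the source whose feature reveals the label with probability $\kappa$ and is otherwise blank. It has $\kappa_V(P)\le\kappa(P)=\kappa\le\frac14(8\kappa)$ for every $V$.

In both cases, Lemma 3.1 gives the lower bound. ∎
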